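\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bT}{\bar T}
\newcommand{\bp}{\bar p}

\begin{document}

\title{How Much Welfare Can a Refined Prediction Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider position auctions that maximize a convex combination of welfare and revenue, and ask how far their welfare can fall when relevance predictions are refined. Sundararajan and Talgam-Cohen showed that it cannot fall if values are i.i.d., have a monotone hazard rate (MHR), and the refinement is flip-spread. We determine the exact worst-case loss as these three assumptions are relaxed, separately or together, for independent values whose distributions need no ironing. Their theorem is the case of zero loss. In particular, for independent MHR values, the revenue-optimal auction keeps at least a $0.7915\ldots$ fraction of its expected welfare under \emph{every} refinement. This constant is optimal even for one slot and i.i.d.\ values. It also holds, on average over signals, when the seller's information changes values non-multiplicatively, provided that values remain MHR and increasing in the bidders' one-dimensional types.
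\end{abstract}

\section{Introduction}

A search engine that sells ad slots combines two inputs: the advertisers' reported values per click, and its own predictions of how relevant each ad is to the query \cite{EOS07,Var07}. The predictions are continually refined as new features become available. If the auction maximizes welfare, refinement can only raise welfare, and if it maximizes revenue, refinement can only raise revenue \cite{FJM12}. But an auction that puts weight on revenue ranks ads by virtual values, and it may use better information to choose a less efficient allocation.

Suppose that a national florist competes with many local ones. While the user's town is unknown, each local shop looks irrelevant and the national one wins. Once the town is known, a few local shops become serious rivals. A revenue-maximizing auction uses them to raise the national florist's price, and so it sometimes gives them a slot that the national florist values more.

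Sundararajan and Talgam-Cohen \cite{ST13} (see also the journal version \cite{ST16}) found conditions that exclude such losses. They consider the \emph{Pareto optimal} mechanisms, which put weight $\alpha$ on revenue and $1-\alpha$ on welfare. Their main theorem says that refinement does not reduce welfare when the values are i.i.d., the common distribution is MHR, and the refinement is \emph{flip-spread}, meaning that no two relevances move closer in ratio while keeping their strict order. They show by examples that each assumption is needed. The theorem gives no guarantee once a single pair of relevances moves closer, as happens for the florists. The paper closes by asking how the flip-spread notion can be generalized, and whether refinements that act non-multiplicatively on values can be handled.

Our main result (Section~\ref{sec:main}) extends their theorem to an exact guarantee with three parameters. Besides $\alpha$, these are a bound $\kappa$ on the slope of the inverse hazard rate, and a bound $\gamma$ on the factor by which a relevance ratio may shrink. MHR is the case $\kappa=0$ and flip-spread is the case $\gamma=1$. The range $0\le\kappa\le1/\alpha$ covers all distributions in the model for which the mechanism needs no ironing. For i.i.d.\ values, we show that the worst-case ratio of expected welfare after and before refinement is an explicit function $\rho(\alpha,\kappa,\gamma)$. For independent, non-identical values it is $\rho(\alpha,\kappa,\infty)$. For i.i.d.\ values and flip-spread refinements we also find the worst ratio on a single value profile, namely $1-\alpha\kappa$; at $\kappa=0$ this is the theorem of \cite{ST13}.

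For the revenue-optimal auction with independent MHR values, the guarantee for arbitrary refinements is
\[
\rho^*=0.7915\ldots,\qquad\text{the positive root of }\ 2\rho=1+\ln(1+\rho).
\]
The best bound we know how to obtain from earlier work is $1/2$.\footnote{The analysis of Hartline and Roughgarden \cite{HR09} shows that, for MHR values, VCG with monopoly reserves collects at least half of its welfare as revenue. Run it with the refined predictions. Its revenue is at most the welfare of the refined optimal auction, and its welfare is at least that of the coarse optimal auction.}
The main step of the proof charges each loss to one displaced advertiser, in such a way that the rival who replaces him does not depend on his value. This leaves a problem about one advertiser and a fixed competitor. Two families of i.i.d.\ examples show that nothing is lost in the reduction.

Our second result (Section~\ref{sec:signal}) shows that the guarantee $\rho(\alpha,\kappa,\infty)$ does not need multiplicativity. It holds, on average over signals, for all signals that preserve the order of each advertiser's types and the bound $\kappa$. The two results thus address both of the questions mentioned above.

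The inefficiency of revenue maximization under \emph{fixed} information has been studied by Aggarwal, Goel and Mehta \cite{AGM09} and by Abhishek and Hajek \cite{AH10}. For a single MHR buyer, Fei \cite{Fei22}, improving on Blumrosen and Mizrahi \cite{BM16}, showed that monopoly pricing obtains a tight $1/(e-1)$ fraction of the first-best gains from trade. Our one-advertiser lemma adapts their device of comparing the hazard rate with its value at the price, and truncated exponential distributions are extremal in \cite{AGM09,Fei22} as they are here. More recently, Badanidiyuru \cite{Bad26} classified autobidding settings by whether refinement is monotone in first-price and VCG auctions, and Xie \cite{Xie26} related errors in predicted click-through ratios to winners and prices in second-price auctions. Neither treats mechanisms based on virtual values.

\section{The Model}

\subsection{Position Auctions and Predictions}

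We use the model of \cite{ST13}. There are $n$ advertisers and $m$ slots, with slot effects $1\ge s_1\ge\dots\ge s_m\ge s_{m+1}=0$. Advertiser $i$ has a private value per click $v_i\sim F_i$. Values are independent of each other and of the query. Each $F_i$ has a finite mean and is concentrated on an open subinterval of $(0,\infty)$, on which it has a positive continuous density $f_i$.

A \emph{prediction scheme} partitions the query-advertiser pairs and assigns a relevance in $(0,1]$ to each part. A scheme $T$ is a \emph{refinement} of $\bT$ if its partition is finer, and the relevance of each part of $\bT$ is the mean relevance of its subparts. For a given query, we write $p_i$ and $\bp_i$ for the relevance of advertiser $i$ under $T$ and $\bT$. His \emph{realized value} is $r_i=p_iv_i$, and placing him in slot $k$ creates welfare $s_kr_i$.

\begin{definition}[$\gamma$-flip-spread refinement]
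For $1\le\gamma\le\infty$, a refinement is \emph{$\gamma$-flip-spread} if for every query and all advertisers $i,j$,
\[
p_i>p_j\quad\Longrightarrow\quad \frac{\bp_i}{\bp_j}\le\gamma\,\frac{p_i}{p_j}.
\]
\end{definition}

The case $\gamma=1$ is exactly the flip-spread condition of \cite{ST13}. Every refinement is $\infty$-flip-spread.

\subsection{Pareto Optimal Mechanisms}

Fix $0<\alpha\le1$.\footnote{For $\alpha=0$ the mechanism is VCG, and refinement never reduces its welfare.} Let $\lambda_i=(1-F_i)/f_i$ be the inverse hazard rate, and let $\psi_i=v_i-\alpha\lambda_i(v_i)$ be the $\alpha$-virtual value. Advertiser $i$ is \emph{eligible} if $\psi_i\ge0$. His \emph{score} is $z_i=p_i\psi_i$ under $T$ and $\bar z_i=\bp_i\psi_i$ under $\bT$. Note that $z_i\le r_i$.

The mechanism $M_\alpha$ fills the slots with eligible advertisers in decreasing order of score, breaking ties by index. When every $\psi_i$ is non-decreasing in $v_i$, Myerson's theory \cite{Mye81,MS83} shows that $M_\alpha$ is truthful and maximizes $(1-\alpha)\E[\text{welfare}]+\alpha\E[\text{revenue}]$; see \cite[Section 2]{ST13}. The revenue-optimal auction is $M_1$. Our welfare bounds use only the allocation rule.

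For a given query and value profile, $W(T)$ and $W(\bT)$ denote the welfare of $M_\alpha$ under the two schemes. As in \cite{ST13}, both are measured with the realized values $r_i=p_iv_i$.

\subsection{Assumptions on the Priors}

\begin{definition}[$\kappa$-regular distribution]
For $\kappa\ge0$, a distribution is \emph{$\kappa$-regular} if $\lambda(v)-\kappa v$ is non-increasing.
\end{definition}

This is a standard interpolation between MHR ($\kappa=0$) and regularity ($\kappa=1$) \cite{CR14,SS19}. Throughout,
\[
0\le\kappa\le1/\alpha\qquad\text{and}\qquad\beta=1-\alpha\kappa\in[0,1].
\]
A distribution is $\kappa$-regular exactly when $\psi(v)-\beta v$ is non-decreasing. In particular, $\kappa=1/\alpha$ asks only that $\psi$ be non-decreasing.

It is convenient to describe advertiser $i$ by his \emph{type} $x_i=-\ln(1-F_i(v_i))$, which is exponential with mean one. Then $r_i=R_i(x_i)$ for an increasing function $R_i$ with $R_i'(x_i)=p_i\lambda_i(v_i)$, and so $z_i=R_i(x_i)-\alpha R_i'(x_i)$.

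\begin{definition}[$\kappa$-regular curve]
A \emph{$\kappa$-regular curve} is a $C^1$ function $R:(0,\infty)\to(0,\infty)$ such that $R'>0$, $\int_0^\infty R(x)e^{-x}dx<\infty$, and $R'-\kappa R$ is non-increasing. Its \emph{score function} is $Z=R-\alpha R'$.
\end{definition}

These curves correspond exactly to the $\kappa$-regular distributions. The last condition is equivalent to each of
\begin{equation}\label{eq:curve}
e^{-\kappa x}R'(x)\text{ is non-increasing},\qquad Z-\beta R\text{ is non-decreasing},
\end{equation}
since all three say that $R''\le\kappa R'$ in the sense of distributions.

\section{How Far Can Refinement Reduce Welfare?}\label{sec:main}

We first define the guarantee. For $d>0$ let
\[
A(d)=\int_0^de^{\kappa y}dy,\qquad B(d)=\int_0^de^{(\kappa-1)y}dy,\qquad N(d)=(\alpha+\beta)B(d)-\beta A(d).
\]
We often omit the argument $d$. Put
\begin{equation}\label{eq:eps}
\eps_1(\gamma)=\sup_{d>0}\frac{N}{\alpha+B+\beta A/(\gamma-1)},\qquad
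\eps_2=\sup_{d>0}\frac{N}{\alpha+B+\beta/\kappa}.
\end{equation}
By convention $\eps_1(1)=0$, the term $\beta A/(\gamma-1)$ is zero for $\gamma=\infty$, and $\eps_2=0$ for $\kappa=0$. The first quantity measures the harm from shrinking relevance ratios, and the second the harm from heavy tails. Define
\[
\rho(\alpha,\kappa,\gamma)=1-\max\{\eps_1(\gamma),\eps_2\}.
\]
Since $N(0)=0$ and $N'(0)=\alpha$, the suprema in \eqref{eq:eps} are positive. Also $\eps_2\le\eps_1(\infty)$, so $\rho(\alpha,\kappa,\infty)=1-\eps_1(\infty)$.

\begin{theorem}[Exact welfare guarantees for refinement]\label{thm:main}
Let $0<\alpha\le1$, $0\le\kappa\le1/\alpha$ and $1\le\gamma\le\infty$. Run $M_\alpha$ in a position auction with independent $\kappa$-regular values, and let $T$ be a refinement of $\bT$. The following hold for every query, with expectations taken over the values.
\begin{enumerate}
\item[(a)] With no further assumption, $\E[W(T)]\ge\rho(\alpha,\kappa,\infty)\,\E[W(\bT)]$.
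\item[(b)] If the values are i.i.d.\ and $T$ is $\gamma$-flip-spread, then $\E[W(T)]\ge\rho(\alpha,\kappa,\gamma)\,\E[W(\bT)]$.
\item[(c)] If the values are i.i.d.\ and $T$ is flip-spread, then $W(T)\ge(1-\alpha\kappa)\,W(\bT)$ on every value profile.
\end{enumerate}
For all $\alpha,\kappa,\gamma$, each factor is the largest one valid for all numbers of advertisers and slots. The factors in (a) and (b) remain optimal if welfare is also averaged over queries. The factor in (a) is optimal already for one slot, and remains so if one requires either i.i.d.\ values or a flip-spread refinement.
\end{theorem}

Table~\ref{tab} shows some values for the revenue-optimal auction. By its last row, regularity alone gives no positive guarantee, even for i.i.d.\ values and flip-spread refinements.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $\gamma=1$ & $\gamma=1.1$ & $\gamma=2$ & $\gamma=\infty$, or non-i.i.d.\\ \hline
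$\kappa=0$ (MHR) & $1$ \cite{ST13} & $0.948$ & $0.848$ & $0.791$\\
$\kappa=1/2$ & $0.809$ & $0.809$ & $0.767$ & $0.699$\\
$\kappa=1$ (regular) & $0$ & $0$ & $0$ & $0$
\end{tabular}
\caption{The ratio $\rho(1,\kappa,\gamma)$, rounded down. See Appendix~\ref{app}.}\label{tab}
\end{table}

\subsection{Proof of the Guarantees}

We begin with a single pair. Say that $j$ \emph{overtakes} $i$ if both are eligible, $i$ is ranked above $j$ under $\bT$, and $j$ is ranked above $i$ under $T$. In that case $0\le z_i\le z_j\le r_j$. The next lemma extends the argument about penalty fractions $\lambda(v)/v$ from \cite{ST13}.

\begin{lemma}[Two ways to be overtaken]\label{lem:pair}
Let the values be i.i.d.\ and $\kappa$-regular, let $T$ be $\gamma$-flip-spread with $\gamma<\infty$, and suppose that $j$ overtakes $i$.
\begin{enumerate}
\item[(i)] If $p_i>p_j$, then $\gamma>1$ and $z_j\le\gamma z_i$.
\item[(ii)] If $p_i\le p_j$ and $r_i>r_j$, then $\lambda(v_i)\le\kappa v_i$.
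\end{enumerate}
\end{lemma}

\begin{proof}
(i) The coarse ranking and the definition of $\gamma$ give
\[
\psi_j\le\frac{\bp_i}{\bp_j}\psi_i\le\gamma\frac{p_i}{p_j}\psi_i,
\]
so $z_j\le\gamma z_i$. If $\gamma=1$, then $z_i\le z_j$ forces equality throughout. The two advertisers are then tied under both schemes, so they are ranked in the same order by both, a contradiction.

(ii) The assumptions imply $v_j<v_i$. Suppose that $\lambda(v_i)>\kappa v_i$. Then $\lambda(v_j)-\kappa v_j\ge\lambda(v_i)-\kappa v_i>0$. Dividing by $v_j$ and $v_i$ respectively gives $\lambda(v_j)/v_j>\lambda(v_i)/v_i$. Hence $0\le z_j/r_j<z_i/r_i$. Together with $r_j<r_i$ this gives $z_j<z_i$, a contradiction.
\end{proof}

Next we consider one advertiser who holds a slot when his type exceeds $a$, and who after refinement gives it up to a fixed rival when his type is below $b$.

\begin{lemma}[One advertiser against a fixed rival]\label{lem:one}
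Let $R$ be a $\kappa$-regular curve with score function $Z$. Let $0\le a<b\le\infty$, and let $c$ be a real number with $Z\le c$ on $(a,b)$. Put
\[
L=\int_a^b(R(x)-c)e^{-x}dx,\qquad V=\int_a^\infty R(x)e^{-x}dx .
\]
\begin{enumerate}
\item[(i)] If the right limit $Z(a+)$ is finite, then $L\le\eps_1(\infty)\bigl(V-e^{-a}Z(a+)\bigr)$.
\item[(ii)] If $1<\gamma<\infty$ and $c\le\gamma Z$ on $(a,b)$, then $L\le\eps_1(\gamma)V$.
\item[(iii)] If $R'\le\kappa R$ on $(a,b)$, then $L\le\eps_2V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $0<a<b<\infty$ and that the hypotheses hold on $[a,b]$. The general case follows by exhausting $(a,b)$ with closed intervals and using dominated convergence.

Let $d=b-a$ and $\ell=e^{-\kappa d}R'(b)>0$. By \eqref{eq:curve},
\begin{equation}\label{eq:slope}
R'(a+y)\ge\ell e^{\kappa y}\qquad(0\le y\le d).
\end{equation}
Since $c\ge Z(b)=R(b)-\alpha R'(b)$,
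\begin{align}
e^aL&\le\alpha R'(b)(1-e^{-d})-\int_0^d\bigl(R(b)-R(a+y)\bigr)e^{-y}dy\notag\\
&=\alpha R'(b)(1-e^{-d})-\int_0^dR'(a+y)(1-e^{-y})\,dy\notag\\
&\le\ell\bigl(\alpha e^{\kappa d}-\alpha e^{(\kappa-1)d}-A+B\bigr)=\ell N.\label{eq:L}
\end{align}
The last step uses $e^{\kappa d}=1+\kappa A$ and $e^{(\kappa-1)d}=1+(\kappa-1)B$. On the other hand, $R\ge R(b)$ beyond $b$, so
\begin{equation}\label{eq:V}
e^aV\ge R(a)+\int_0^dR'(a+y)e^{-y}dy\ge Z(a)+\ell(\alpha+B),
\end{equation}
where we used $R(a)=Z(a)+\alpha R'(a)$ and \eqref{eq:slope}.

Part (i) follows from \eqref{eq:L}, \eqref{eq:V} and $N\le\eps_1(\infty)(\alpha+B)$. In case (ii), \eqref{eq:curve} and \eqref{eq:slope} give
\[
(\gamma-1)Z(a)\ge c-Z(a)\ge Z(b)-Z(a)\ge\beta\bigl(R(b)-R(a)\bigr)\ge\ell\beta A .
\]
In case (iii) we have $\kappa>0$, and $Z(a)\ge(1/\kappa-\alpha)R'(a)\ge\ell\beta/\kappa$. In each case \eqref{eq:V} shows that $e^aV$ is at least $\ell$ times the corresponding denominator in \eqref{eq:eps}. Comparing with \eqref{eq:L} completes the proof.
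\end{proof}

We now reduce a position auction to this situation. The reduction uses only the following facts, which will also hold in Section~\ref{sec:signal}: the types are independent; $r_i$, $z_i$ and $\bar z_i$ are non-decreasing functions of $x_i$ alone; $r_i\ge\max\{z_i,0\}$; and each of the two allocations ranks by its scores and rejects negative ones.

Fix $k\le m$. Add $k$ dummy advertisers with $r=z=\bar z=0$, whose indices follow those of the real advertisers. Let $S_k$ and $\bar S_k$ be the sets of the $k$ highest ranked advertisers under $z$ and under $\bar z$. Their real members are the occupants of the first $k$ slots. Hence
\begin{equation}\label{eq:layers}
W(T)=\sum_{k=1}^m(s_k-s_{k+1})\sum_{i\in S_k}r_i,\qquad
W(\bT)=\sum_{k=1}^m(s_k-s_{k+1})\sum_{i\in\bar S_k}r_i .
\end{equation}
The sets $\bar S_k\setminus S_k$ and $S_k\setminus\bar S_k$ have the same size. Match them in order of index, and call the advertiser $j(i)$ matched to $i\in\bar S_k\setminus S_k$ his \emph{replacement}. For a real advertiser $i$, define
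\[
L_i=\E\bigl[(r_i-r_{j(i)})\mathbf 1\{i\in\bar S_k\setminus S_k\}\bigm|x_{-i}\bigr],\qquad
V_i=\E\bigl[r_i\mathbf 1\{i\in\bar S_k\}\bigm|x_{-i}\bigr].
\]
Replacing a dummy cannot lose welfare, so
\begin{equation}\label{eq:charge}
\E\Bigl[\sum_{i\in\bar S_k}r_i-\sum_{i\in S_k}r_i\Bigr]\le\sum_{i=1}^n\E[L_i],\qquad
\E\Bigl[\sum_{i\in\bar S_k}r_i\Bigr]=\sum_{i=1}^n\E[V_i].
\end{equation}

\begin{lemma}[The replacement is fixed]\label{lem:fixed}
Fix $k$, a real advertiser $i$, and the other types $x_{-i}$. There are $a,b\in[0,\infty]$ such that, apart from the endpoints, $i\in\bar S_k$ exactly when $x_i>a$, and $i\in S_k$ exactly when $x_i>b$. Thus $V_i=\int_a^\infty R_i(x)e^{-x}dx$, and $L_i=0$ if $b\le a$. If $a<b$, then the replacement is the same advertiser $j$ for all $x_i\in(a,b)$, we have $z_i\le z_j\le r_j$ on this interval, and
\[
L_i=\int_a^b(R_i(x)-r_j)e^{-x}dx .
\]
\end{lemma}

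\begin{proof}
The thresholds exist because the scores of $i$ are non-decreasing in $x_i$ and the tie-breaking order is fixed. Let $x_i\in(a,b)$. Then $\bar S_k$ consists of $i$ and the top $k-1$ other advertisers under $\bar z$, while $S_k$ consists of the top $k$ other advertisers under $z$. Neither set depends on $x_i$, so neither does the matching. Finally, $j\in S_k$ and $i\notin S_k$ imply $z_i\le z_j$.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:main}]
By \eqref{eq:layers} and \eqref{eq:charge}, a factor $1-\eps$ in expectation follows if $L_i\le\eps V_i$ for all $k$, $i$ and $x_{-i}$. We use the notation of Lemma~\ref{lem:fixed}, and may assume $a<b$.

(a) Advertiser $i$ is eligible for $x_i>a$, so his score function satisfies $Z_i(a+)\ge0$. Lemma~\ref{lem:one}(i) with $c=r_j$ gives $L_i\le\eps_1(\infty)V_i$.

(b) By (a) we may assume $\gamma<\infty$. The same advertisers are eligible under both schemes, so $S_k$ and $\bar S_k$ contain the same dummies. Therefore $j$ is real, and he overtakes $i$ whenever $x_i\in(a,b)$.

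Suppose first that $p_i>p_j$. By Lemma~\ref{lem:pair}(i), $\gamma>1$ and $Z_i\le z_j\le\gamma Z_i$ on $(a,b)$. Since $r_j\ge z_j$, Lemma~\ref{lem:one}(ii) with $c=z_j$ gives $L_i\le\eps_1(\gamma)V_i$.

Suppose now that $p_i\le p_j$. If $R_i\le r_j$ throughout $(a,b)$, then $L_i\le0$. Otherwise the part of $(a,b)$ where $R_i>r_j$ is an interval $(a',b)$, and $R_i'\le\kappa R_i$ there by Lemma~\ref{lem:pair}(ii). Lemma~\ref{lem:one}(iii) with $c=r_j$ gives
\[
L_i\le\int_{a'}^b(R_i(x)-r_j)e^{-x}dx\le\eps_2\int_{a'}^\infty R_i(x)e^{-x}dx\le\eps_2V_i .
\]

(c) Fix a value profile and $k$. Each $i\in\bar S_k\setminus S_k$ is overtaken by his replacement $j$. Since $\gamma=1$, Lemma~\ref{lem:pair}(i) excludes $p_i>p_j$. By Lemma~\ref{lem:pair}(ii), either $r_j\ge r_i$, or $\lambda(v_i)\le\kappa v_i$ and then $r_j\ge z_i\ge\beta r_i$. In both cases $r_j\ge\beta r_i$. Summing over the matching and using \eqref{eq:layers} gives $W(T)\ge\beta W(\bT)$.
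\end{proof}

\subsection{Bad Examples and Optimality of the Guarantees}\label{sec:tight}

For fixed $d$, the fractions in \eqref{eq:eps} are continuous in $\kappa$ and in $1/(\gamma-1)$. Moreover, an example for smaller $\kappa$ or $\gamma$ is also an example for larger ones. It therefore suffices to treat $\beta>0$ and $\gamma<\infty$. When the claimed factor is $1$, taking $T=\bT$ shows that it is optimal.

Both constructions use one family of curves. Fix $d>0$, $u>0$ and $h\in(0,1)$. Choose a smooth non-increasing function $w:\mathbb R\to(0,1]$ with $w(t)=1$ for $t\le d$ and $w(t)=he^{-(1+\kappa)t}$ for $t\ge d+h$. Let
\[
U(y)=u+\alpha+\int_0^ye^{\kappa t}w(t)\,dt,\qquad Y=U-\alpha U',\qquad c=u+\beta A(d).
\]
By \eqref{eq:curve}, the restriction of $U$ to $(0,\infty)$ is a $\kappa$-regular curve. For $\kappa=0$ it describes a shifted exponential distribution with a smooth truncation. The function $Y$ is strictly increasing because $\beta>0$, and it satisfies $Y(0)=u$ and $Y(d)=c$. As $y\to\infty$, both $U$ and $Y$ increase to the same finite limit $H>c$. Direct calculation gives
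\begin{equation}\label{eq:facts}
\int_0^\infty U(y)e^{-y}dy\ge\alpha+B+u,\qquad\lim_{h\to0}H=c+\alpha e^{\kappa d}.
\end{equation}
Since $\beta A+\alpha e^{(\kappa-1)d}=\alpha+B-N$, it follows that
\begin{equation}\label{eq:target}
\lim_{h\to0}\frac{c+(H-c)e^{-d}}{\alpha+B+u}=1-\frac{N}{\alpha+B+u}.
\end{equation}
We bound the welfare ratio by \eqref{eq:target}, in the limit, for $u=\beta A/(\gamma-1)$ and for $u=\beta/\kappa$. Optimizing over $d$ then shows that $\rho(\alpha,\kappa,\gamma)$ cannot be improved. In both examples the queries are symmetric, so averaging over them does not change the ratio.

\subsubsection{Shrinking relevance ratios}

\begin{example}[A national advertiser and local rivals]\label{ex:one}
Let $1<\gamma<\infty$ and $u=\beta A/(\gamma-1)$, so that $c=\gamma u$. There is one slot, with $s_1=1$, and all values are $v_i=U(x_i)$. Advertiser $0$ has relevance $1$ under both schemes. His rivals form $G$ groups of size $K$, and there are $G$ equally likely queries. Under $T$, on query $q$ the rivals in group $q$ have relevance $c/H$ and the other rivals have relevance $u/H$. The scheme $\bT$ merges these two parts, so that all rivals have relevance
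\[
\bp=\frac{u+(c-u)/G}{H}.
\]
\end{example}

All ratios $p_i/\bp_i$ lie in the interval $[u/(H\bp),\,c/(H\bp)]$, whose endpoints differ by the factor $\gamma$. Hence the refinement is $\gamma$-flip-spread.

Under $\bT$ every rival has score below $H\bp$, which tends to $u$ as $G\to\infty$, while advertiser $0$ has score $Y(x_0)>u$. By monotone convergence and \eqref{eq:facts},
\[
\liminf_{G\to\infty}\E[W(\bT)]\ge\alpha+B+u .
\]
Under $T$, let $C_K$ be the highest score in group $q$. Its distribution does not depend on $G$, and $C_K\to c$ in probability as $K\to\infty$. Every rival has realized value at most $c$. Advertiser $0$ has realized value at most $H$, and wins only if $Y(x_0)\ge C_K$. Therefore
\[
\E[W(T)]\le c+(H-c)\Pr[Y(x_0)\ge C_K]\ \longrightarrow\ c+(H-c)e^{-d}\qquad(K\to\infty).
\]
Let $G\to\infty$, then $K\to\infty$, then $h\to0$. By \eqref{eq:target}, no factor above $1-\eps_1(\gamma)$ is valid in (b). Letting $\gamma\to\infty$ proves that (a) is optimal for one slot and i.i.d.\ values.

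\subsubsection{Non-identical advertisers}

As observed in \cite{ST13}, differences in relevance can be moved into the value distributions. In Example~\ref{ex:one}, multiply the value of each advertiser $i$ by $\gamma\bp_i$, and divide both of his relevances by the same number. Realized values, scores and $\kappa$-regularity are unchanged, and relevances stay in $(0,1]$. All coarse relevances now equal $1/\gamma$, so the refinement is flip-spread. Thus (a) is also optimal for one slot and flip-spread refinements.

\subsubsection{Heavy tails}

Let $\kappa>0$ and $u=\beta/\kappa$. Then $U(y)=e^{\kappa y}/\kappa$ and $Y(y)=\beta U(y)>0$ for all $y\le d$, including negative $y$.

\begin{example}[A promoted group]\label{ex:two}
There are $K$ slots of effect $1$, $G\ge2$ groups of $K$ advertisers, and $G$ equally likely queries. The values are
\[
v_i=h+U(y_i),\qquad\text{where }y_i=x_i-\ln(G-1).
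\]
Under $T$, on query $q$ the members of group $q$ are \emph{promoted} and have relevance $P=(c+h)/h>1$. The other advertisers are \emph{ordinary} and have relevance $1$.\footnote{Dividing all relevances by $P$ puts them in $(0,1]$ and changes neither the rankings nor the welfare ratio.} The scheme $\bT$ has a single part.
\end{example}

The values are i.i.d.\ and $\kappa$-regular, and everyone is eligible since $\psi_i=h+Y(y_i)>h$. The refinement is flip-spread because all coarse relevances are equal. For $y\ge0$, the expected number of ordinary advertisers with $y_i>y$ is $Ke^{-y}$.

Under $T$, each of the $K$ promoted advertisers has score and realized value above $c+h$. So an ordinary advertiser wins only if $y_i>d$. Each ordinary winner takes the place of one promoted advertiser and adds at most $(h+H)-(c+h)$ to the welfare. Hence
\[
\frac{\E[W(T)]}{K}\le P\,\E[v_1]+(H-c)e^{-d}\ \longrightarrow\ c+h+(H-c)e^{-d}\qquad(G\to\infty),
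\]
where $\E[v_1]\to h$ by bounded convergence.

Under $\bT$ the $K$ highest values win, and every refined relevance is at least $1$. Let $J$ be the number of ordinary advertisers with $y_i>0$. The welfare is at least the sum of their values minus $(J-K)^+(h+H)$. Since $J$ is binomial with mean $K$, we have $\E[(J-K)^+]\le\sqrt K$. So by \eqref{eq:facts},
\[
\frac{\E[W(\bT)]}{K}\ge\alpha+B+u-\frac{h+H}{\sqrt K}.
\]
Let $G\to\infty$, then $K\to\infty$, then $h\to0$. By \eqref{eq:target}, no factor above $1-\eps_2$ is valid in (b). Together with Example~\ref{ex:one}, this proves that (b) is optimal.

\subsubsection{Single value profiles}

Take Example~\ref{ex:two} with $K=1$ and $G\ge4$. Give one ordinary advertiser $y_i=d$, and give everyone else the type $x=1$. Under $\bT$ that advertiser wins, and the welfare is $h+U(d)=h+c/\beta$. Under $T$ his score is $c+h$, so the promoted advertiser wins, and the welfare tends to $c+h$ as $G\to\infty$. As $h\to0$ the ratio tends to $\beta$. This proves that (c) is optimal, and completes the proof of Theorem~\ref{thm:main}.

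Beyond flip-spread refinements, taking expectations is unavoidable.

\begin{example}[No pointwise guarantee for $\gamma>1$]
Fix $1<\gamma<\infty$ and a small $\delta>0$. Take one slot and two advertisers with exponential values of mean one, so that $\psi_i=v_i-\alpha$. Let $p_1=\bp_1=1$ and $\bp_2=\delta$. Let $p_2=\gamma\delta$ on one query and $p_2=\delta/2$ on another, with probabilities that preserve the mean. This refinement is $\gamma$-flip-spread. On the first query, with $v_1=\alpha+\sqrt\gamma\,\delta$ and $v_2=1+\alpha$, it changes the winner from $1$ to $2$. The welfare ratio is at most $\gamma\delta(1+\alpha)/\alpha$, which tends to zero with $\delta$.
\end{example}

\section{What Does the Search Engine Risk by Refining?}

Refinement never lowers the expected objective of a Pareto optimal mechanism \cite[Theorem 4.1]{ST13}. The search engine thus has a reason to adopt every refinement, flip-spread or not. For MHR values, our theorem bounds the welfare cost of this policy in simple terms.

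\begin{corollary}[MHR values]\label{cor:mhr}
Run $M_\alpha$ with independent MHR values, and fix a query.
\begin{enumerate}
\item[(i)] Every refinement keeps at least a fraction $\rho_\alpha$ of the expected welfare, where $\rho_\alpha$ is the unique root in $(1-\alpha,1)$ of $(1+\alpha)\rho=1+\ln(\alpha+\rho)$.
\item[(ii)] In fact, $\E[W(T)]$ is at least $\rho_\alpha$ times the expected welfare of the most efficient assignment of the eligible advertisers.
\item[(iii)] If the values are i.i.d.\ and the coarse relevances lie within a factor $\gamma$ of each other, then every refinement keeps at least a fraction $\rho(\alpha,0,\gamma)\ge1-\alpha(1-1/\gamma)$ of the expected welfare.
\end{enumerate}
The constant $\rho_\alpha$ is optimal in (i) and (ii).
\end{corollary}

\begin{proof}
Appendix~\ref{app} shows that $\rho(\alpha,0,\infty)=\rho_\alpha$, which gives (i). For (ii), repeat the proof of Theorem~\ref{thm:main}(a) with $\bar z_i=r_i$ if $i$ is eligible and $\bar z_i=-1$ otherwise. This benchmark is at least $W(\bT)$ for every $\bT$, so optimality follows from (i). In (iii), every refinement satisfies the $\gamma$-flip-spread condition on the given query, which is all that the proof of Theorem~\ref{thm:main}(b) uses. For $\kappa=0$ we have $\beta=1$ and $A\ge B$. Hence $N\le\alpha B$, and the denominator defining $\eps_1(\gamma)$ is at least $B\gamma/(\gamma-1)$.
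\end{proof}

A sequence of refinements is itself a refinement, so the losses do not compound. However often predictions are refined, the revenue-optimal auction with independent MHR values loses less than $21\%$ of the expected welfare it had at any earlier stage. Part (ii) says that $\rho^*$ is also the exact worst-case welfare ratio between this auction and VCG run on the advertisers who meet their monopoly reserves.

Sundararajan and Talgam-Cohen suggested, on the basis of a numerical example, that refinement should help when the initial relevances are roughly comparable. Part (iii) proves an approximate form of this. The exact form cannot hold uniformly over MHR distributions. Indeed, take $\kappa=0$ in Example~\ref{ex:one} and fix $d$ with $N(d)>0$. For every $\gamma>1$ the example gives a strict loss, while the coarse relevances lie within a factor $H/u$ of each other. As $h\to0$ this factor tends to $\gamma+\alpha(\gamma-1)/d$, which is arbitrarily close to $1$ when $\gamma$ is.

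\section{Relation to Signaling}\label{sec:signal}

Refining a prediction is equivalent to disclosing a signal that rescales each bidder's value \cite{ST13}. In the signaling literature \cite{MW82,Boa09,FJM12}, the seller's information may affect values in more general ways. It may, for example, add a branding benefit, or change the shape of a value distribution. Disclosure then also changes which bidders are eligible, and the proof of Theorem~\ref{thm:main}(a) no longer applies to each signal separately. We show that the guarantee survives on average over signals.

Let the seller observe a signal $q$ from a finite set, independently of the types $x_1,\dots,x_n$, which are independent and exponential as before. Advertiser $i$ has realized value $R_{q,i}(x_i)$, where each $R_{q,i}$ is an arbitrary $\kappa$-regular curve, with score function $Z_{q,i}$. In other words, given the signal, his value is $\kappa$-regular and increasing in his type. No other relation between different signals is assumed.

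If the signal is disclosed, $M_\alpha$ uses the scores $Z_{q,i}(x_i)$. If it is withheld, the advertiser's expected value is given by $\bar R_i=\E_q[R_{q,i}]$. This is again a $\kappa$-regular curve, and $M_\alpha$ uses its score function
\begin{equation}\label{eq:avg}
\bar Z_i=\bar R_i-\alpha\bar R_i'=\E_q[Z_{q,i}].
\end{equation}
In both cases negative scores are rejected.

\begin{theorem}[Non-multiplicative signals]
In this model, with $0<\alpha\le1$ and $0\le\kappa\le1/\alpha$, the expected welfare of $M_\alpha$ with disclosure is at least $\rho(\alpha,\kappa,\infty)$ times its expected welfare without disclosure. Expectations are over the signal and the types. The factor is optimal.
\end{theorem}

\begin{proof}
Equations \eqref{eq:layers} and \eqref{eq:charge} and Lemma~\ref{lem:fixed} apply for each $q$. Fix $k$, $i$ and $x_{-i}$, and write $L_{q,i}$, $V_{q,i}$ and $b_q$ for the quantities that depend on the signal. The threshold $a$ does not depend on it. It suffices to show that $\E_q[L_{q,i}]\le\eps_1(\infty)\,\E_q[V_{q,i}]$, and we may assume $a<\infty$.

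Since $i\in\bar S_k$ for $x_i>a$, we have $\bar Z_i(a+)\ge0$. Each $Z_{q,i}$ is non-decreasing, so \eqref{eq:avg} implies that $Z_{q,i}(a+)$ is finite for every signal of positive probability. For each such signal,
\[
L_{q,i}\le\eps_1(\infty)\bigl(V_{q,i}-e^{-a}Z_{q,i}(a+)\bigr).
\]
If $a<b_q$, this is Lemma~\ref{lem:one}(i), with $c$ the realized value of the replacement, who may now be a dummy. If $b_q\le a$, the left side is zero, and the right side is non-negative because $R_{q,i}\ge Z_{q,i}\ge Z_{q,i}(a+)$ on $(a,\infty)$.

The terms $Z_{q,i}(a+)$ may be negative, but by \eqref{eq:avg} their mean is $\bar Z_i(a+)\ge0$. Averaging over $q$ therefore proves the inequality. Example~\ref{ex:one} belongs to this model, so the factor is optimal.
\end{proof}

Applying the theorem within each cell of a partition of the signals gives the same comparison between that partition and any finer one.

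\section{Open Questions}

Our bad examples use many advertisers, and Example~\ref{ex:two} also uses many slots. What are the exact guarantees, averaged over queries, for two advertisers? Can the factor $\rho(\alpha,\kappa,1)$ be improved for a single slot?

The decomposition \eqref{eq:layers} relies on click-through rates being products of a relevance and a slot effect. Does the constant $\rho^*$ survive for MHR values when relevance is predicted separately for each advertiser and slot?

\appendix
\section{Appendix: Evaluating the Guarantee}\label{app}

\subsection{MHR values and arbitrary refinements}

For $\kappa=0$ we have $A=d$ and $B=1-e^{-d}$, so
\[
\rho(\alpha,0,\infty)=\inf_{d>0}\frac{d+\alpha e^{-d}}{1+\alpha-e^{-d}}.
\]
The fraction equals $1$ at $d=0$, is below $1$ for small $d>0$, and tends to infinity with $d$. It therefore attains its minimum $\rho<1$ at some $d>0$. There the function $d+(\alpha+\rho)e^{-d}-(1+\alpha)\rho$ vanishes together with its derivative in $d$. This gives $e^d=\alpha+\rho>1$ and $(1+\alpha)\rho=1+\ln(\alpha+\rho)$. The root is unique because $(1+\alpha)\rho-\ln(\alpha+\rho)$ is strictly increasing for $\rho>1-\alpha$. For $\alpha=1$ it is $\rho^*=0.79153\ldots$

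\subsection{The endpoint $\kappa=1/\alpha$}

Here $\beta=0$, and both fractions in \eqref{eq:eps} equal $\alpha B/(\alpha+B)$. Since $\kappa\ge1$, $B$ is unbounded. Hence $\rho(\alpha,1/\alpha,\gamma)=1-\alpha$ for every $\gamma$. For $\alpha=1$ this is the last row of Table~\ref{tab}.

\subsection{The other entries of Table~\ref{tab}}

Let $\alpha=1$. For $\kappa=0$,
\[
\eps_1(\gamma)=\max_{d>0}\frac{2(1-e^{-d})-d}{2-e^{-d}+d/(\gamma-1)}.
\]
For $\kappa=1/2$, the substitution $t=e^{d/2}$ gives
\[
\eps_1(\gamma)=\max_{t>1}\frac{(t-1)(3-t)}{3t-2+t(t-1)/(\gamma-1)},\qquad
\eps_2=\max_{t>1}\frac{(t-1)(3-t)}{4t-2}=\frac{3-\sqrt5}{4}.
\]
The remaining entries are numerical evaluations of these one-variable maxima.

\end{document}
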